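# Online Clustering of Bandits From User Features in Polynomial Time: One Visit per User Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recommendation when users fall into unknown groups, given by decision trees of any depth on $d$ binary features. For a single item, learning such groups is computationally hard. We show that a diverse catalogue removes the hardness. If the groups' preference vectors are affinely independent, a new method, CIB, has regret $\tilde O(\sqrt T)$ with logarithmic dependence on $d$, and its time per round is linear in $d$. All other factors are polynomial. Users may be chosen by an adaptive adversary, no user has to appear twice, and no link function is assumed. Learning remains polynomial when the rank falls short by any fixed amount. For statistical query learners the exponent must grow with this shortfall, so the usual gap between clusters is not enough. The method also learns overlapping groups defined by arbitrary conjunctions. Its prediction rate for them is optimal among efficient methods under the planted biclique assumption.

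## 1 INTRODUCTION

An online service must recommend items to visitors about whom it knows little. Clustering of bandits helps by pooling the feedback of users with similar tastes. Most methods decide who is similar by comparing individual histories, which is of no use when nearly every visitor is new.

[Chi et al., 2019] cluster users by their features instead. Interest in an item depends on a few relevant features, and users who agree on these form a group for that item. Their analysis assumes a logistic model and independent, identically distributed users with a nonsingular second moment matrix. The regret bound contains a constant whose dependence on the number of features is unspecified.

Behind that work lies a basic question. Can the groups be learned efficiently from the group structure itself, with no link function and no assumption on who visits? Item by item, the answer appears to be no. One item can encode an arbitrary decision tree, and learning decision trees is hard under lattice assumptions [Vardi, 2026].

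A recommender, however, has many items, and many of them divide the audience in the same way. The synthetic study of [Chi et al., 2019], for example, has 500 items and 16 user types. We show that this changes the complexity of the problem. Let there be $M$ items, and let each class of items share an unknown tree with at most $s$ leaves. Let $c$ count the affine dependencies among the preference vectors of the leaves.

- If $c=0$, then CIB (Cross-Item Bandit) has regret $\tilde O(\sqrt T)$ and runs in polynomial time, for every sequence of users (Theorem 2). This case is generic once a class has $s-1$ items.
- For every fixed $c$, learning takes polynomial time, with $d^{c+1}$ in place of $d$ (Theorem 1). Statistical query learners need an exponent of order at least $\log c$, even when the groups are well separated (Theorem 3).
- The tree can be dropped. Overlapping groups defined by conjunctions of any length are learned with cumulative squared error $\tilde O(\sqrt T)$ under a rank condition (Theorem 1). Efficient methods cannot improve this exponent unless planted bicliques can be detected (Theorem 4).

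The difficulty is circular. With known preference vectors, a linear combination of payoffs would give a noisy membership label for each group. With known groups, the vectors would be sample means. Neither is known, and each user reveals one bit about one item.

Our way out is geometric. The preference vectors of all users with a given feature value span an affine subspace. When $c=0$, a user's own vector is the only point common to the subspaces of her feature values. Projection onto one such subspace is an affine map, so a regression of payoffs on the *learner's own forecasts* can compete with it. A stack of such regressions therefore behaves like alternating projections, although no subspace is ever estimated.

### 1.1 RELATED WORK

CLUB and CAB [Gentile et al., 2014, Gentile et al., 2017] assume a gap between clusters and need many visits per user. HSB [Chi et al., 2019] and efficient sparse linear bandits [Bastani and Bayati, 2020, Hao et al., 2020] use features, together with a parametric model and eigenvalue conditions. Our assumption is incomparable with theirs: it concerns the catalogue and leaves the users free. The reduction of [Foster and Rakhlin, 2020] gives $\tilde O(\sqrt T)$ regret for trees, but it needs an online regression oracle for them.

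For noiseless trees under arbitrary distributions, the classical running time is $d^{O(\log s)}$ [Ehrenfeucht and Haussler, 1989]. Polynomial guarantees for trees or juntas restrict the distribution [Kalai and Teng, 2008, Chandrasekaran and Klivans, 2025] or require greedy splits to make progress [Chi et al., 2022, Tan et al., 2024]. Task diversity is known to reduce sample size in representation learning [Tripuraneni et al., 2020], whereas here it reduces computation. Our model is also related to classification through an unknown invertible noise matrix. That matrix is commonly estimated from an already accurate model of the noisy labels [Patrini et al., 2017], and computing such a model is the problem we solve. To our knowledge, no polynomial-time method was known under either of our two conditions, even for independent users.

We borrow several tools. Regressing on one's own predictions comes from multicalibration [Gopalan et al., 2022, Globus-Harris et al., 2023]. Stacking online learners comes from online boosting [Beygelzimer et al., 2015]. Our last stage is the weighted confidence bound of [He et al., 2022]. The main new step is that the rank condition forces the stack to make progress on every sequence of users.

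## 2 Learning Model, Clustering With User Features, and Statistical Tools

### 2.1 Learning Model

Users are points of a set $\mathcal U\subset\{0,1\}^d$. User $x$ has an unknown preference vector $f(x)\in[0,1]^M$, and all $M$ items are available at every round.

At round $t\le T$, an adversary who knows $f$ and the past chooses $x_t\in\mathcal U$. The learner sees $x_t$ and assigns an item $a_t$. It receives $y_t\in\{0,1\}$ with conditional mean $f_{a_t}(x_t)$. The regret of the round is
$$r_t=\max_j f_j(x_t)-f_{a_t}(x_t).$$

Throughout, $T\ge2$, norms are Euclidean, $C$ denotes absolute constants, and running time counts arithmetic operations.

### 2.2 Clustering With User Features

A *literal* is a feature or one minus a feature. A *conjunction* is a product of literals, and the empty product is 1. We consider two kinds of groups.

With *tree groups*, the items are divided into classes. Each class has a decision tree that tests one feature at each internal node. Users in the same leaf $\ell$ have the same preferences $\theta_\ell$ for the items of the class. A set of $k$ relevant features, as in [Chi et al., 2019], is a tree with $2^k$ leaves.

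With *overlapping groups*, there are conjunctions $q_1,\dots,q_s$ such that
$$f(x)=\theta_0+\sum_{\ell=1}^s\theta_\ell\,q_\ell(x). \tag{1}$$

The classes, trees, conjunctions and vectors $\theta_\ell$ are all unknown.

###.3 Statistical Tools

**Online regression.** Let $\psi_t\in[0,1]^m$ and $b_t\in[-1,1]$ be arbitrary. The forecaster of [Vovk, 2001, Azoury and Warmuth, 2001] predicts
$$\hat b_t=\psi_t'\Big(I+\sum_{i\le t}\psi_i\psi_i'\Big)^{-1}\sum_{i<t}b_i\psi_i .$$
Over at most $T$ rounds, for every $v$,
$$\sum_t(\hat b_t-b_t)^2\le\sum_t(v'\psi_t-b_t)^2+\|v\|^2+m\log(1+T). \tag{2}$$

**Aggregation.** Suppose predictions and outcomes lie in $[0,1]$. Average $m$ experts with weights proportional to $\exp(-\tfrac12\times\text{past squared loss})$. The total squared loss then exceeds that of any expert by at most $2\log m$ [Cesa-Bianchi and Lugosi, 2006, Chapter 3].

## 3 Cross-Item Bandit

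CIB has two parts. Algorithm 1 forecasts the whole preference vector of the current user. Algorithm 2 uses that forecast as a context for recommendation.

**Forecasting preferences.** After $x_t$ is seen, the round is declared an *exploration round* with probability $p$, independently. In that case $a_t$ is drawn uniformly. Algorithm 1 forecasts at every round but learns only from exploration rounds.

Let $\mathcal Z$ be the set of conjunctions of at most $c+1$ literals. When $c=0$, it consists of the $2d$ literals and the constant 1.

> **Algorithm 1: Stacked Forecaster**
>
> For each layer $n\le N$, each $z\in\mathcal Z$ and each item $j$, keep one regression learner. At round $t$:
>
> 1. Set $u_t^0=0\in\mathbb R^M$.
> 2. For $n=1,\dots,N$:
>    - Obtain the prediction of learner $(n,z,j)$ at the covariate $z(x_t)\,(1,u_t^{n-1})$. Add it to $u^{n-1}_{t,j}$ and clip to $[0,1]$. Call the result $v^{n,z}_{t,j}$.
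>    - Let $u_t^n$ be the weighted average of the vectors $v_t^{n,z}$ over $z$, as in Section 2.3.
> 3. Output $u_t=u_t^N$.
> 4. On an exploration round, give each learner $(n,z,a_t)$ the response $y_t-u^{n-1}_{t,a_t}$. Charge expert $z$ of layer $n$ the loss $(v^{n,z}_{t,a_t}-y_t)^2$.

**Making recommendations.** Acting greedily on $u_t$ gives regret of order $T^{2/3}$. To do better we use the fact that group membership is binary. Under full rank, each membership indicator is close to an affine function $h$ of $u_t$, and replacing $h$ by $3h^2-2h^3$ squares the error. The payoffs are therefore very close to cubic polynomials of $u_t$.

Write $\|\phi\|_A^2=\phi'A\phi$.

> **Algorithm 2: CIB**
>
> Set $V_j=S^{-2}I$ and $b_j=0$ for each item $j$. At round $t$:
>
> 1. Obtain $u_t$ from Algorithm 1 and set $\phi_t=(1,u_t)^{\otimes3}$.
> 2. With probability $p$, explore and update Algorithm 1.
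> 3. Otherwise assign the item $a_t$ that maximizes $\phi_t'V_j^{-1}b_j+3\sqrt H\,\|\phi_t\|_{V_j^{-1}}$. Set $\omega_t=\min\{1,\alpha/\|\phi_t\|_{V_{a_t}^{-1}}\}$. Add $\omega_t\phi_t\phi_t'$ to $V_{a_t}$ and $\omega_ty_t\phi_t$ to $b_{a_t}$.

The parameters $p,S,H,\alpha$ are specified in the proof of Theorem 2.

## 4 Regret Analysis

We assume one of the following conditions. The learner knows only the numerical bounds in them, and $0<\sigma\le1$.

**Condition 1.** The groups are tree groups with at most $s$ leaves per tree. For each class, the matrix $\Theta$ with columns $(1,\theta_\ell)$ has entries in $[0,1]$ and a kernel of dimension at most $c$. Its nonzero singular values are at least $\sigma$.

**Condition 2.** Model (1) holds, each $q_\ell$ has at most $k$ literals with $1\le k\le d$, and $\theta_0,\dots,\theta_s\in[-1,1]^M$. The matrix $\Theta=(\theta_1,\dots,\theta_s)$ has full column rank and singular values at least $\sigma$. In this case we put $c=0$.

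For $\delta\in(0,1)$ let $\Lambda=(c+1)\log(2dMsT/(\sigma\delta))$. The number of layers is $N=\lceil20\sqrt M\kappa\log T\rceil$, where
$$\kappa=\begin{cases}9Ms^2(2s)^{c+1}\sigma^{-2}&\text{under Condition 1},\\ 6Ms^2k\sigma^{-2}\sqrt{pT}&\text{under Condition 2}.\end{cases} \tag{3}$$
A round of CIB takes $O(NM^3(2d+1)^{c+1}+M^7)$ operations.

**Theorem 1.** *Let $1/T\le p\le1$, and let items be assigned in any way on the non-exploration rounds. With probability at least $1-\delta$, Algorithm 1 satisfies $\sum_{t\le T}\|u_t-f(x_t)\|^2\le\bar L$, where*
$$\bar L=\begin{cases}CM^{9/2}s^2(2s)^{c+1}\sigma^{-2}\Lambda/p&\text{under Condition 1},\\ CM^{9/2}s^2k\sigma^{-2}\Lambda\sqrt{T/p}&\text{under Condition 2}.\end{cases}$$

With $p=1$, the total error for tree groups is logarithmic in both $d$ and $T$. The depth of the trees plays no role.

**Theorem 2.** *Each of the following holds with probability at least $1-3\delta$.*

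*(i) Under Condition 1 with $c=0$, CIB satisfies*
$$\sum_{t\le T}r_t\le CM^{9/2}s^2\sigma^{-5/2}\Lambda\sqrt T .$$

*(ii) Under Condition 2, CIB satisfies*
$$\sum_{t\le T}r_t\le C\big(M^9s^3k\sigma^{-5}\Lambda^2\big)^{2/3}T^{2/3}.$$

*(iii) Under Condition 1 with any $c$, assigning $\arg\max_ju_{t,j}$ on the non-exploration rounds gives*
$$\sum_{t\le T}r_t\le C\big(M^{9/2}s^2(2s)^{c+1}\sigma^{-2}\Lambda\big)^{1/3}T^{2/3}.$$

The power of $T$ in (i) is optimal, since a tree with one leaf is an ordinary multi-armed bandit. We have not optimized the other exponents. We do not know whether efficient methods can improve on $T^{2/3}$ in (ii) or (iii).

**Remark 1.** *The case $c=0$ is generic. Take $s-1$ items of a class with $s\ge2$ leaves, and suppose their preferences are independent with densities at most $1/\rho$. Consider the resulting square submatrix of $\Theta$. A unit normal to any $s-1$ columns has an entry of size at least $1/s$ outside the first row. So the remaining column is within $\epsilon$ of their span with probability at most $2\epsilon s/\rho$. The least singular value is at least $s^{-1/2}$ times the least such distance. Hence it is at least $\delta\rho/(2s^{5/2})$ with probability at least $1-\delta$.*

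## 5 Computational Limits

We first ask whether the rank condition can be replaced by the gap condition usual in clustering of bandits. A *statistical query* names an item and a function $g(x,y)\in[-1,1]$. It returns the mean of $g$ under that item within a tolerance $\xi$ [Kearns, 1998].

**Theorem 3.** *Let $1\le a<k$ and $n=\lfloor d/k\rfloor$, with $n^a\ge2^{k+6}$. There is a family of instances with uniform users that satisfy Condition 1 with*
$$s=2^k,\qquad M<s,\qquad\sigma=\tfrac14,\qquad c=\sum_{i=1}^{a-1}\binom ki .$$
*Any two groups differ by $1/2$ on some item. Yet every learner making $Q$ statistical queries, with $Q/\xi^2\le n^a/2$, outputs on some instance a policy with expected regret at least $1/16$ per round.*

For $k=a+1$, the exponent $a$ exceeds $\log_2c-1$. The proof adapts the parity argument of [Blum et al., 1994].

We next ask whether the slower rate for overlapping groups is necessary. Information-theoretically it is not: exponential weights over all models of the form (1) has error logarithmic in $T$.

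The *planted biclique assumption* [Feldman et al., 2017] concerns $n$ uniform vectors in $\{0,1\}^n$ and a number $m=\lceil n^{1/2-\epsilon}\rceil$. In the planted law, a uniformly random set of $m$ coordinates is hidden. Each vector has these coordinates set to one with probability $m/n$, independently. The assumption is that, for each fixed $\epsilon\in(0,1/2)$, no polynomial-time test accepts the planted law with probability at least $1/2$ and the uniform law with probability $o(1)$.

**Theorem 4.** *Make the planted biclique assumption and fix $\epsilon\in(0,1/2)$. No polynomial-time forecaster guarantees, with probability $2/3$, total squared error $T^{1/2-\epsilon}(k\log(dT))^{O(1)}$ under Condition 2. This holds already for $M=s=p=1$, $\sigma=1/3$ and independent users.*

A similar gap for margin halfspaces was shown in the statistical query model by [Diakonikolas et al., 2023].

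## References

[Abbasi-Yadkori et al., 2011] Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. In *Proc. NIPS*.

[Azoury and Warmuth, 2001] Azoury, K. S. and Warmuth, M. K. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43.

[Bastani and Bayati, 2020] Bastani, H. and Bayati, M. Online decision making with high-dimensional covariates. *Operations Research*, 68.

[Beygelzimer et al., 2015] Beygelzimer, A., Hazan, E., Kale, S., and Luo, H. Online gradient boosting. In *Proc. NIPS*.

[Blum et al., 1994] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. STOC*.

[Cesa-Bianchi and Lugosi, 2006] Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press.

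[Chandrasekaran and Klivans, 2025] Chandrasekaran, G. and Klivans, A. Learning juntas under Markov random fields. arXiv:2506.00764.

[Chi et al., 2019] Chi, C. M., Lin, H. T., and Ing, C. K. Online clustering of bandits with high-dimensional sparse relevant user features. In *Proc. AISTATS*.

[Chi et al., 2022] Chi, C. M., Vossler, P., Fan, Y., and Lv, J. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 50.

[Diakonikolas et al., 2023] Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., and Zarifis, N. Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *Proc. COLT*.

[Ehrenfeucht and Haussler, 1989] Ehrenfeucht, A. and Haussler, D. Learning decision trees from random examples. *Information and Computation*, 82.

[Feldman et al., 2017] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64.

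[Foster and Rakhlin, 2020] Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *Proc. ICML*.

[Gentile et al., 2014] Gentile, C., Li, S., and Zappella, G. Online clustering of bandits. In *Proc. ICML*.

[Gentile et al., 2017] Gentile, C., Li, S., Kar, P., Karatzoglou, A., Zappella, G., and Etrue, E. On context-dependent clustering of bandits. In *Proc. ICML*.

[Globus-Harris et al., 2023] Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. Multicalibration as boosting for regression. In *Proc. ICML*.

[Gopalan et al., 2022] Gopalan, P., Kim, M. P., Singhal, M., and Zhao, S. Low-degree multicalibration. In *Proc. COLT*.

[Hao et al., 2020] Hao, B., Lattimore, T., and Wang, M. High-dimensional sparse linear bandits. In *Proc. NeurIPS*.

[He et al., 2022] He, J., Zhou, D., Zhang, T., and Gu, Q. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In *Proc. NeurIPS*.

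[Kalai and Teng, 2008] Kalai, A. T. and Teng, S.-H. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.

[Kearns, 1998] Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45.

[Patrini et al., 2017] Patrini, G., Rozza, A., Menon, A. K., Nock, R., and Qu, L. Making deep neural networks robust to label noise: a loss correction approach. In *Proc. CVPR*.

[Tan et al., 2024] Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

[Tripuraneni et al., 2020] Tripuraneni, N., Jordan, M. I., and Jin, C. On the theory of transfer learning: the importance of task diversity. In *Proc. NeurIPS*.

[Vardi, 2026] Vardi, G. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.

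[Vovk, 2001] Vovk, V. Competitive on-line statistics. *International Statistical Review*, 69.

## A Appendix

### A.1 Proofs of Theorems 1 and 2

**Notation.** A *correction* is a map $\Delta(x,u)=z(x)(b+Au)$ with $z\in\mathcal Z$ that satisfies two bounds:

- Each row of the $M\times(M+1)$ matrix $(b,A)$ has norm at most $2\sqrt M$.
- $|\Delta_j(x,u)|\le\sqrt M$ for all $j$, all $x\in\mathcal U$ and all $u\in[0,1]^M$.

Its *gain* on a sequence $(x_t,u_t)_{t\le T}$ is the amount by which subtracting it lowers the squared error:
$$G(\Delta)=\sum_t\Big(2\langle\Delta(x_t,u_t),u_t-f(x_t)\rangle-\|\Delta(x_t,u_t)\|^2\Big).$$

For each $z\in\mathcal Z$ that some user satisfies, let $\mathcal A_z$ be the affine hull of $\{f(x):x\in\mathcal U,\ z(x)=1\}$. Let $\Pi_z$ be the orthogonal projection onto it, and put
$$\Delta^z(x,u)=z(x)(u-\Pi_zu).$$
We have $u-\Pi_zu=P(u-f(x))$ for a linear orthogonal projection $P$ and any user $x$ with $z(x)=1$. Hence $\Delta^z$ is a correction, and
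$$G(\Delta^z)=\sum_tz(x_t)\,\mathrm{dist}(u_t,\mathcal A_z)^2. \tag{4}$$

The next theorem says that Algorithm 1 succeeds whenever every inaccurate forecast admits a useful correction. We prove it after Lemmas 1 to 3.

**Theorem 5.** *Let $\mathcal D$ be a finite nonrandom set of corrections, and let $\kappa\ge1$ and $\tau\ge0$. Suppose every sequence $(x_t,u_t)_{t\le T}$ in $\mathcal U\times[0,1]^M$ satisfies*
$$\sum_t\|u_t-f(x_t)\|^2\le\kappa\max_{\Delta\in\mathcal D}G(\Delta)+\tau. \tag{5}$$
*Let $N=\lceil20\sqrt M\kappa\log T\rceil$, and put*
$$\lambda=\log\frac{(N+1)(|\mathcal D|+2)}{\delta},\qquad R=2\log|\mathcal Z|+M+M(M+1)\log(1+T).$$
*Then, with probability at least $1-\delta$, the total squared error of Algorithm 1 is at most $66M^{3/2}\kappa(\lambda+R)/p+4\tau$.*

*Proof of Theorem 1.* Lemmas 1 and 2 give (5) with $\kappa$ as in (3) and $|\mathcal D|\le|\mathcal Z|+s$. We have $\tau=0$ under Condition 1 and $\tau=2Ms^2\sqrt{T/p}$ under Condition 2. In both cases $\lambda+R\le CM^2\Lambda$. Apply Theorem 5. □

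*Proof of Theorem 2.* By Lemma 3, with probability at least $1-\delta$ there are at most $2pT+\log(1/\delta)$ exploration rounds. Each costs at most 1. We work on this event and on the event of Theorem 1. Whenever a value of $p$ chosen below exceeds 1, the claimed bound exceeds $T$, and we may take $p=1$.

*Part (iii).* A greedy round costs at most $2\|u_t-f(x_t)\|$, so these rounds cost at most $2\sqrt{T\bar L}$ in total. Write $\bar L=P_0/p$ and take $p=(P_0/T)^{1/3}$.

*Parts (i) and (ii): a cubic model.* In both cases each item has a representation
$$f_j=\theta_{0j}+\sum_\ell\theta_{\ell j}q_\ell$$
with at most $s$ indicators $q_\ell$ and coefficients in $[-1,1]$. Moreover, $q_\ell(x)=h_\ell(f(x))$ for an affine function $h_\ell$ whose gradient has norm at most $1/\sigma$. In (i), the $q_\ell$ are the leaf indicators of the item's class. In both cases $h_\ell$ is obtained from row $\ell$ of the pseudoinverse $\Theta^+$.

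Let $\pi(h)=3h^2-2h^3$. For $q\in\{0,1\}$,
$$|\pi(q+e)-q|\le e^2(3+2|e|).$$
Define $\gamma_j$ so that $\gamma_j'(1,u)^{\otimes3}=\theta_{0j}+\sum_\ell\theta_{\ell j}\pi(h_\ell(u))$. The coefficient vector of $h_\ell$, including its constant, has norm at most $3\sqrt M/\sigma$. So we can arrange
$$\|\gamma_j\|\le S:=136\,sM^{3/2}\sigma^{-3}.$$
Since $|h_\ell(u_t)-q_\ell(x_t)|\le\|u_t-f(x_t)\|/\sigma\le\sqrt M/\sigma$,
$$\zeta_t:=\max_j|f_j(x_t)-\gamma_j'\phi_t|\le5s\sqrt M\sigma^{-3}\|u_t-f(x_t)\|^2.$$
Set
$$H=(M+1)^3\log(1+S^2T)+\log(M/\delta),\qquad K=\max\{\sqrt H,\ 5s\sqrt M\sigma^{-3}\bar L\},\qquad\alpha=\sqrt H/K.$$
Then $\sum_t\zeta_t\le K$ and $\alpha\le1$.

*Confidence bounds.* This step follows [He et al., 2022]. Write $\varepsilon_t=y_t-f_{a_t}(x_t)$ and $\Gamma_j=\log\det(S^2V_j)$. Since $\|\phi_t\|^2\le(M+1)^3$, we have $\Gamma_j\le(M+1)^3\log(1+S^2T)$.

We use two results of [Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11], applied to the vectors $\sqrt{\omega_t}\phi_t$ and the $\frac12$-sub-Gaussian noise $\sqrt{\omega_t}\varepsilon_t$. Sums run over the rounds that have updated item $j$. First, with probability at least $1-\delta$, for all items and all times,
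$$\Big\|\sum_t\omega_t\varepsilon_t\phi_t\Big\|_{V_j^{-1}}^2\le\tfrac14\Gamma_j+\tfrac12\log(M/\delta)\le H.$$
Second, let $w_t=\|\phi_t\|_{V_{a_t}^{-1}}$ be computed before the update, and let $\nu_t=\min\{1,\omega_tw_t^2\}$. Then $\sum_t\nu_t\le2\Gamma_j\le2H$.

Now
$$b_j-V_j\gamma_j=\sum_t\omega_t\varepsilon_t\phi_t+\sum_t\omega_t\big(f_j(x_t)-\gamma_j'\phi_t\big)\phi_t-S^{-2}\gamma_j .$$
The matrix $V_j$ only increases, and $\omega_tw_t\le\alpha$. So the three terms have $V_j^{-1}$-norms at most $\sqrt H$, $\alpha K=\sqrt H$ and $1\le\sqrt H$. Hence $\|V_j^{-1}b_j-\gamma_j\|_{V_j}\le3\sqrt H$. The choice of $a_t$ then gives, on every non-exploration round,
$$r_t\le6\sqrt H\min\{1,w_t\}+2\zeta_t.$$

If $\omega_t=1$, then $\min\{1,w_t\}=\sqrt{\nu_t}$. Otherwise $\nu_t=\min\{1,\alpha w_t\}$, so $\min\{1,w_t\}\le\nu_t/\alpha$. Summing over all items and rounds,
$$\sum_tr_t\le2pT+\log(1/\delta)+9H\sqrt{MT}+14MHK.$$

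Finally, $H\le CM^3\Lambda$. In (i), $MHK\le CP_1/p$ with $P_1=M^9s^4\sigma^{-5}\Lambda^2$, and we take $p=\sqrt{P_1/T}$. In (ii), $MHK\le CP_2\sqrt{T/p}$ with $P_2=M^9s^3k\sigma^{-5}\Lambda^2$, and we take $p=(P_2^2/T)^{1/3}$. □

**Lemma 1.** *Under Condition 1, (5) holds for $\mathcal D=\{\Delta^z\}$, with $\kappa$ as in (3) and $\tau=0$.*

*Proof.* Fix an item $j$, a user $x$ and $u\in[0,1]^M$. Let $\Theta$ be the matrix of the item's class. Let $\tilde u$ consist of a 1 followed by the coordinates of $u$ in that class.

Let $\ell^*$ be the leaf of $x$, and let $z_1,\dots,z_m$ be the literals on its path. Let $B_i$ be the set of leaves that branch off the path at step $i$. The sets $B_i$ partition the leaves other than $\ell^*$. Every user in a leaf of $B_i$ has $z_i=0$.

For $I\subset\{1,\dots,m\}$ with $|I|\le c+1$, write $z_I=\prod_{i\in I}z_i$. Put
$$\varrho=\max_I\mathrm{dist}(u,\mathcal A_{z_I}).$$
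For each such $I$, the definition of $\mathcal A_{z_I}$ gives a vector $\mu^I$, indexed by the leaves, such that
$$\|\Theta\mu^I-\tilde u\|\le\varrho\qquad\text{and}\qquad\mu^I=0\text{ on }\textstyle\bigcup_{i\in I}B_i .$$

Consider the convex sets
$$K_i=\{\mu\in\Theta^+\tilde u+\ker\Theta:\ \|\mu|_{B_i}\|\le\varrho/\sigma\}.$$
The point $\mu^I+\Theta^+(\tilde u-\Theta\mu^I)$ lies in $K_i$ for every $i\in I$. So any $c+1$ or fewer of these sets intersect. They lie in an affine space of dimension at most $c$. By Helly's theorem, that space contains a point $\mu$ common to all of them.

This point satisfies $\sum_{\ell\ne\ell^*}|\mu_\ell|\le s\varrho/\sigma$. Also $\Theta\mu$ is the projection of $\tilde u$ onto the range of $\Theta$, so $\|\Theta\mu-\tilde u\|\le\varrho$. The first coordinate gives $|\sum_\ell\mu_\ell-1|\le\varrho$. Now
$$u_j-f_j(x)=\Big(u_j-\sum_\ell\mu_\ell\theta_{\ell j}\Big)+\sum_{\ell\ne\ell^*}\mu_\ell(\theta_{\ell j}-\theta_{\ell^*j})+\Big(\sum_\ell\mu_\ell-1\Big)\theta_{\ell^*j},$$
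and therefore $|u_j-f_j(x)|\le3s\varrho/\sigma$.

At most $(2s)^{c+1}$ members of $\mathcal Z$ use only literals of this tree. The sum of $z(x)\,\mathrm{dist}(u,\mathcal A_z)^2$ over them is at least $\varrho^2$. Sum over rounds and items, and use (4). □

**Lemma 2.** *Under Condition 2, (5) holds for a set $\mathcal D$ made of the $\Delta^z$ and $s$ further corrections, with $\kappa$ as in (3) and $\tau=2Ms^2\sqrt{T/p}$.*

*Proof.* Let $g_\ell'$ be row $\ell$ of $\Theta^+$, and let $h_\ell(u)=g_\ell'(u-\theta_0)$. Then $\|g_\ell\|\le1/\sigma$ and $h_\ell(f(x))=q_\ell(x)$. Let $\beta=1/(2\sqrt{pT})\le1/2$. The further corrections are
$$\Delta^{(\ell)}(x,u)=\beta\sigma^2(h_\ell(u)-1)\,g_\ell .$$
They meet both required bounds, because $|h_\ell(u)-1|\le1+\sqrt M/\sigma$ on $[0,1]^M$.

Let $G\ge0$ be the largest gain in $\mathcal D$. Fix $\ell$, and write $e_t=h_\ell(u_t)-q_\ell(x_t)$ and $\bar q_t=1-q_\ell(x_t)$.

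*Users outside the group.* If $z$ is a literal of $q_\ell$, then $h_\ell$ vanishes on $\mathcal A_{1-z}$. So $|e_t|\le\mathrm{dist}(u_t,\mathcal A_{1-z})/\sigma$ whenever $z(x_t)=0$. Summing (4) over the literals gives
$$\sum_t\bar q_te_t^2\le kG/\sigma^2. \tag{6}$$

*All users.* Since $h_\ell(u_t)-1=e_t-\bar q_t$, the gain of $\Delta^{(\ell)}$ at round $t$ is at least $\sigma^2$ times
$$2\beta e_t(e_t-\bar q_t)-\beta^2(e_t-\bar q_t)^2\ \ge\ 2\beta e_t^2-2\beta\bar q_t|e_t|-2\beta^2e_t^2-2\beta^2\ \ge\ \beta e_t^2-\bar q_te_t^2-3\beta^2 .$$
Together with (6), this gives
$$\sum_te_t^2\le\frac{(k+1)G}{\beta\sigma^2}+3\beta T. \tag{7}$$

*The whole vector.* With $h=(h_\ell)$ and $q=(q_\ell)$, we have the orthogonal decomposition
$$u-f(x)=(I-\Theta\Theta^+)(u-\theta_0)+\Theta\,(h(u)-q(x)).$$
The first term has norm at most $\mathrm{dist}(u,\mathcal A_1)$, and $\|\Theta\|^2\le Ms$. By (4) and (7), the total squared error is at most
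$$G+Ms^2\Big(\frac{(k+1)G}{\beta\sigma^2}+3\beta T\Big)\le\kappa G+\tau.\qquad\square$$

**Lemma 3.** *Let $D_t\le1$ be bounded and adapted, and let $E_t$ denote expectation given the past. With probability at least $1-e^{-\lambda}$,*
$$\sum_{t\le T}D_t\le\sum_{t\le T}E_t(D_t+D_t^2)+\lambda .$$

*Proof.* Since $e^D\le1+D+D^2$ for $D\le1$, the process $\exp\sum_{i\le t}\big(D_i-E_i(D_i+D_i^2)\big)$ is a supermartingale. Apply Markov's inequality. □

*Proof of Theorem 5.* Let $I_t$ indicate exploration. Let $E_t$ condition on the past and on $x_t$, which together determine every $u_t^n$. Define
$$Y_t^n=I_t\big[(u^n_{t,a_t}-y_t)^2-(f_{a_t}(x_t)-y_t)^2\big],\qquad X_n=\sum_tY_t^n,$$
$$L_n=\sum_t\|u_t^n-f(x_t)\|^2,\qquad Q_n=pL_n/M.$$
We have $|Y_t^n|\le1$, $\sum_tE_tY_t^n=Q_n$ and $E_t(Y_t^n)^2\le4E_tY_t^n$. Lemma 3, applied to $Y_t^n/4$ and to $-Y_t^n/8$, gives
$$X_n\le2Q_n+4\lambda,\qquad Q_n\le2X_n+16\lambda. \tag{8}$$

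Next fix $n<N$ and $\Delta\in\mathcal D$. Put $\eta=1/(10\sqrt M)$, $\Delta_t=\Delta(x_t,u_t^n)$ and
$$D_t=I_t\big[(u^n_{t,a_t}-\eta\Delta_{t,a_t}-y_t)^2-(u^n_{t,a_t}-y_t)^2\big].$$
Let $z$ be the conjunction in $\Delta$. The quantity $-\eta\Delta_{t,j}$ is a fixed linear function of the covariate of learner $(n+1,z,j)$, with coefficient norm at most 1. Apply (2) to each item, note that clipping cannot increase the loss, and apply the aggregation bound. This yields
$$X_{n+1}\le X_n+\sum_tD_t+R .$$

We have $|D_t|\le3\eta I_t|\Delta_{t,a_t}|\le1$ and $10\eta\le1$. Hence
$$E_t(D_t+D_t^2)\le\frac pM\Big(-2\eta\langle\Delta_t,u_t^n-f(x_t)\rangle+10\eta^2\|\Delta_t\|^2\Big)\le-\frac{p\eta}M\Big(2\langle\Delta_t,u_t^n-f(x_t)\rangle-\|\Delta_t\|^2\Big).$$
Let $G_n$ be the largest gain in $\mathcal D$ on the sequence $(x_t,u_t^n)$. By Lemma 3,
$$X_{n+1}\le X_n-\frac{p\eta}MG_n+\lambda+R. \tag{9}$$
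We have used Lemma 3 at most $(N+1)(|\mathcal D|+2)$ times. So (8) and (9) hold for all layers with probability at least $1-\delta$.

Put $B=2\kappa/\eta=20\sqrt M\kappa$. By (5) and (8),
$$\frac{p\eta}MG_n\ge\frac\eta\kappa\Big(Q_n-\frac{p\tau}M\Big)\ge\frac1B\Big(X_n-4\lambda-\frac{2p\tau}M\Big).$$
Substituting into (9) gives
$$X_{n+1}\le\Big(1-\frac1B\Big)X_n+\frac{4\lambda+2p\tau/M}{B}+\lambda+R .$$
Since $X_0\le T$ and $N\ge B\log T$,
$$X_N\le1+4\lambda+2p\tau/M+B(\lambda+R).$$
The second inequality in (8) now gives
$$L_N\le\frac Mp\big(2+24\lambda+2B(\lambda+R)\big)+4\tau\le\frac{66M^{3/2}\kappa(\lambda+R)}p+4\tau.\qquad\square$$

### A.2 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take $k$ disjoint blocks of $n$ features, and choose a hidden feature $J_i$ uniformly from block $i$. The groups are the $2^k$ patterns of the hidden features. Items are the sets $A\subset\{1,\dots,k\}$ with $|A|\ge a$, and
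$$f_A(x)=\tfrac12+\tfrac14\chi_A(x),\qquad\chi_A(x)=\prod_{i\in A}(-1)^{x_{J_i}}.$$

*The instances.* Write $\Theta=LW$, where the rows of $W$ are 1 and the $\chi_A$, viewed as functions of the group. Then
$$WW'=sI,\qquad L^{-1}=\begin{pmatrix}1&0\\-2\cdot\mathbf 1&4I\end{pmatrix}.$$
So the kernel has the stated dimension, and the nonzero singular values are at least $\sqrt s/(4+2\sqrt s)\ge1/4$.

Two groups that differ in position $i$ differ by $1/2$ on the item $\{1,\dots,k\}$ or on the item $\{1,\dots,k\}\setminus\{i\}$. Choosing the better of any two items already earns $1/2+1/8$ on average.

*The queries.* Fix the learner's randomness. Run it with the answers that would be exact if payoffs were fair coins. The resulting queries and policy do not depend on $J$.

A query has the form $g_0(x)+(2y-1)g_1(x)$ with $|g_1|\le1$. Its true mean under item $A$ differs from our answer by $\frac12E(g_1\chi_A)$. As $J$ varies, $\chi_A$ is uniform over at least $n^a$ orthonormal functions. By Bessel's and Markov's inequalities, the difference exceeds $\xi$ in size with probability at most $1/(4\xi^2n^a)$. Hence all answers are valid except with probability $1/8$.

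*The policy.* Let $\pi_A(x)$ be the probability that the resulting policy assigns $A$ to $x$. Its mean payoff minus $1/2$ is $\frac14\sum_AE(\pi_A\chi_A)$. Averaged over $J$, this has absolute value at most
$$\tfrac14n^{-a/2}\sum_A(E\pi_A^2)^{1/2}\le\tfrac14\sqrt{M/n^a}\le\tfrac1{32}.$$
When some answer is invalid, the policy earns at most $3/4$, which adds at most $1/32$. The average regret is therefore at least $1/8-1/16$. □

*Proof of Theorem 4.* Suppose such a forecaster exists. Take a biclique instance with $m=\lceil n^{1/2-\epsilon/2}\rceil$, and keep its first $d=\lceil n\log^2n/m\rceil$ coordinates. Under the planted law, the number $k$ of hidden coordinates kept lies in $[\frac12\log^2n,\,2\log^2n]$ with probability $1-o(1)$. Let $q$ be their conjunction.

For $t\le T=n$, draw a fair coin $y_t$. If $y_t=1$, let $x_t$ be the next unused vector of the instance. Otherwise draw $x_t$ uniformly. Show $x_t$ to the forecaster, record $u_t$, and then reveal $y_t$.

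Flag the rounds with $u_t>0.7$. The test accepts if the sum of $2y_t-1$ over the first $m$ flagged rounds, or over all of them if there are fewer, is at least $m/4$.

Under the uniform law, $y_t$ is independent of $x_t$ and of the past. By Azuma's inequality, the test accepts with probability at most $e^{-m/32}$.

Under the planted law, condition on the hidden set and put $\varrho=m/n$. The pairs $(x_t,y_t)$ are independent, with
$$f(x)=\frac{1-\varrho+\varrho2^kq(x)}{2-\varrho+\varrho2^kq(x)} .$$
This is at most $0.5$ when $q=0$ and, for large $n$, at least $0.9$ when $q=1$. So Condition 2 holds with $M=s=1$ and $\sigma=1/3$.

With probability at least $2/3-o(1)$, the forecaster's total squared error is $o(m)$. The flags then differ from $q(x_t)$ on $o(m)$ rounds. With probability $1-o(1)$, there are $(1/2+o(1))m$ rounds with $q(x_t)=1$, and all of them have $y_t=1$ because $n2^{-k}\to0$. The test therefore accepts with probability at least $2/3-o(1)$, which contradicts the assumption. □
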